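# Excess Thresholding: One Sketch with Logarithmic Overhead Attains the Optimal Radius and Nearly Optimizes Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## HIGHLIGHTS

- The sketch matches the smallest Hausdorff distance achievable with $k$ of the $n$ cells
- It is also within a factor $1+\varepsilon$ of the best $k$ cells in every symmetric norm
- It has at most $(k+\frac12)\ln\frac{2n}{\varepsilon k}+2k+1$ cells and is computed in polynomial time
- For small $\varepsilon$ and large $n/k$, in an explicit range, an unconditional lower bound matches the leading term of the size

## SUMMARY

Do et al. (2020) showed that $k\ln n$ cells, selected in polynomial time, cover a dataset of $n$ cells with the radius of the best $k$ cells. That guarantee concerns only the worst represented cell. We extend it to every symmetric norm of the distances between the cells and the sketch. For any metric and any $0<\varepsilon\le1$, a deterministic polynomial-time algorithm selects at most
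$$\frac{\ln(2n/(\varepsilon k))}{\ln(1+1/k)}+2k+1$$
cells. Their covering radius is at most the optimum for $k$ cells, and they are within a factor $1+\varepsilon$ of the optimum for $k$ cells in all symmetric norms simultaneously. If $k\ge\max\{\ln n,41/\varepsilon\}$, the sketch fits into the original budget of $k\ln n$ cells. To our knowledge, the best previous polynomial-time guarantee for all norms was a factor $3+\varepsilon$ with $O(k\log(n)/\varepsilon)$ cells. Our size is optimal up to a factor $1+o(1)$, even in Euclidean space and with unlimited running time, provided that $\Lambda=\ln(n/(\varepsilon k))$ tends to infinity and both $n/k$ and $1/\varepsilon$ are at least $\Lambda^8$.

## INTRODUCTION

A sketch is a small subset of a single-cell dataset that stands in for the full data. Hie et al. (2019) measured its quality by the Hausdorff distance, the largest distance from a cell to the sketch. Minimizing this distance with $k$ cells is the $k$-center problem. Theorem 1 of Do et al. (2020) attains the optimal distance for $k$ cells with a sketch of size $k\ln n$, by combining thresholding (Hochbaum and Shmoys, 1986) with greedy set cover (Johnson, 1974). Lower-order terms of the set cover bound can be refined (Slavík, 1997; Gupta et al., 2023), but its leading constant cannot be reduced in polynomial time unless P = NP (Dinur and Steurer, 2014).

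There is more room in what a sketch of this size guarantees. The Hausdorff distance is indifferent to whether abundant cells lie next to the sketch or at the full covering radius. The mean distance has the opposite weakness and can neglect rare cells. Up to scaling, both are symmetric norms of the vector of distances, as are the root mean square distance and the mean over the $\ell$ worst represented cells. For the mean alone, Young (2000) obtained a factor $1+\varepsilon$ with about $k\ln(n+n/\varepsilon)$ centers. For all symmetric norms at once, Kumar and Kleinberg (2006) and Goel and Meyerson (2006) obtained constant factors with $O(k\log n)$ centers. Gupta et al. (2025) reached a factor $3+\varepsilon$ in polynomial time with $O(k\log(n)/\varepsilon)$ centers. They also showed that a solution of that size with factor $1+\varepsilon$ exists.

We obtain the factor $1+\varepsilon$ in polynomial time and keep the radius guarantee of Do et al. exact. The dependence of the size on $\varepsilon$ drops from a multiplicative $1/\varepsilon$ to an additive $O(k\ln(1/\varepsilon))$, which also improves the existence result. A matching construction determines the leading term of the optimal size, including its dependence on $k$, in the range stated in the Summary.

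## RESULTS

### Overview of the Algorithm

The *excess* of a sketch at level $t$ is the total amount by which the distances from the cells to the sketch exceed $t$. A sketch that has small excess at every level is good in every symmetric norm. Running a separate greedy algorithm for each of many levels would multiply the size of the sketch.

We avoid this by using an order among the levels: a cell that reduces the excess at one level reduces it at least as much at all lower levels. In each step we prescribe a gain and select a cell that achieves it at the *highest possible* level. All lower levels receive that gain. At higher levels no cell achieves it, which certifies that the sketch is already close to optimal there. Every step therefore shrinks a common error bound for all levels by the factor $k/(k+1)$.

To attain the radius exactly, we switch to greedy set cover once the error is small relative to the number of uncovered cells. If many cells are uncovered, the first phase ends early. If few are, the second phase is short. The two phases thus share one logarithmic budget.

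### One Sketch Serves Every Symmetric Norm

Table 1 compares our guarantee (Theorem 1, Transparent Methods) with earlier work. The proof uses neither the triangle inequality nor symmetry of the distance. It therefore also applies to correlation and cosine distances, as long as different cells have positive distance.

| Source | Objectives | Factor | Number of cells | Polynomial time |
|---|---|---|---|---|
| Do et al. (2020) | Hausdorff distance | $1$ | $k\ln n$ | yes |
| Gupta et al. (2025) | all symmetric norms | $3+\varepsilon$ | $O(k\log(n)/\varepsilon)$ | yes |
| Gupta et al. (2025) | all symmetric norms | $1+\varepsilon$ | $O(k\log(n)/\varepsilon)$ | no |
| This work | all symmetric norms | $1+\varepsilon$, and $1$ for the Hausdorff distance | $(k+\frac12)\ln\frac{2n}{\varepsilon k}+2k+1$ | yes |

**Table 1. Guarantees Relative to the Best $k$ Cells for Each Objective**

If the distances are integers bounded by $U$, then $(k+\frac12)\ln(nU)+1$ cells achieve factor $1$ in all symmetric norms. At a constant factor in size, the sketches for different $k$ can be taken as prefixes of one ordering of the cells (Corollaries 1 and 2).

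### The Size Is Asymptotically Optimal for Small ε

Let $\Lambda=\ln(n/(\varepsilon k))$. Our sketch has at most $(\Lambda+4)/\ln(1+1/k)$ cells. If $\Lambda$ is large and $\min\{n/k,1/\varepsilon\}\ge\Lambda^8$, there are Euclidean datasets on which every sketch with factor $1+\varepsilon$ in all symmetric norms has at least $(\Lambda-16\ln\Lambda)/\ln(1+1/k)$ cells (Theorem 2). The construction also shows that for $\varepsilon=0$ and real distances, the overhead must be polynomial in $n/k$.

## DISCUSSION

For the Hausdorff distance alone, the logarithmic overhead is a purely computational cost, since $k$ suitable cells always exist. Our results show that when $k\ge\max\{\ln n,41/\varepsilon\}$, the same overhead also pays for near-optimality in every symmetric norm. One need not decide in advance how to weigh rare cells against abundant ones. In the range of Theorem 2, unlimited computation would save only lower-order terms in the worst case.

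### Limitations of the Study

The results are worst-case bounds, and we report no experiments. The running time is at least quadratic in $n$. For small $k$ or very small $\varepsilon$, our size bound exceeds $k\ln n$. The unconditional lower bound uses high-dimensional data and does not cover constant $\varepsilon$. Finally, the robust Hausdorff distance, which is the $K$th largest distance, is not a norm for $K>1$. We match its optimum only for $K\le k$.

## TRANSPARENT METHODS

### Sketching as simultaneous norm minimization

Let $X$ be a set of $n$ cells and let $1\le k\le n$. We assume only that $d(x,x)=0$ and $d(x,y)>0$ for $x\ne y$. For $S\subseteq X$, put $d(x,S)=\min_{y\in S}d(x,y)$, with $d(x,\emptyset)=\infty$, and let
$$v(S)=\big(d(x,S)\big)_{x\in X}.$$
The Hausdorff distance $d_H(S,X)$ is the largest entry of $v(S)$. Throughout, $O$ denotes a set of $k$ cells. Define
$$L^*=\min_O d_H(O,X),\qquad L_k=\min_O\big(k\text{th largest entry of }v(O)\big),$$
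so that $L_k\le L^*$.

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For a nonnegative vector $a$, let $T_\ell(a)$ be the sum of its $\ell$ largest entries. Applied to absolute values, $T_\ell$ is itself a symmetric norm. We use two known facts.

First, if nonnegative vectors $a,b$ satisfy $T_\ell(a)\le T_\ell(b)$ for $\ell=1,\dots,n$, then $\|a\|\le\|b\|$ for every symmetric norm (Fan, 1951). Second, with $z_+=\max\{z,0\}$,
$$T_\ell(a)=\min_{t\ge0}\Big\{\ell t+\sum_x(a_x-t)_+\Big\}\tag{1}$$
(Ogryczak and Tamir, 2003). Both are standard tools in norm minimization for clustering; see Chakrabarty and Swamy (2019).

For $0<\varepsilon\le1$ we write
$$\kappa=\frac1{\ln(1+1/k)},\qquad s(k,\varepsilon)=\kappa\ln\frac{2n}{\varepsilon k}+2k+1 .$$
The inequalities $2z/(2+z)<\ln(1+z)<z$ for $z>0$ give $k<\kappa<k+\frac12$.

### Reducing the excess at all levels

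Fix a radius $L>0$. Cap the distances by setting $d_L(x,S)=\min\{L,d(x,S)\}$, and let $v_L(S)$ be the vector of capped distances. For $t\ge0$, the *excess* of $S$ and the *gain* of a cell $c$ are
$$E_t(S)=\sum_{x\in X}\big(d_L(x,S)-t\big)_+,\qquad G_t(c\mid S)=E_t(S)-E_t(S\cup\{c\}).$$

The contribution of $x$ to $G_t(c\mid S)$ is the length of
$$\big[d_L(x,S\cup\{c\}),\ d_L(x,S)\big]\cap[t,\infty).$$
Hence $G_t(c\mid S)$ is nonnegative, continuous and **nonincreasing in $t$**, and it vanishes for $t\ge L$. Moreover,
$$E_t(S)-E_t(O)\le\sum_{c\in O}G_t(c\mid S).\tag{2}$$
Indeed, the contribution of $x$ to the left side is at most its contribution to the gain of its nearest cell in $O$.

Inequality (2) is the usual submodularity bound (Nemhauser et al., 1978). Geometrically decreasing targets for the gain appear in Cormode et al. (2010) and Badanidiyuru and Vondrák (2014). The additional ingredient in the following step is the choice of the level.

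> **Step$(S,\delta)$.** Among all pairs $(t,c)$ with $t\ge0$, $c\in X$ and $G_t(c\mid S)\ge\delta/(k+1)$, take one with the largest $t$ and add $c$ to $S$. If there is no such pair, leave $S$ unchanged. In both cases replace $\delta$ by $k\delta/(k+1)$.

If such a pair exists, the largest $t$ is attained, by continuity and because $\delta>0$. Each gain is piecewise linear in $t$ with at most $2n$ breakpoints. By sorting them, a step can be carried out with $O(n^2\log n)$ arithmetic operations.

**Lemma 1.** *Start from $S=\emptyset$ and $\delta=nL$. After any number of steps, every set $O$ of $k$ cells and every $1\le\ell\le n$ satisfy*
$$T_\ell(v_L(S))\le T_\ell(v(O))+\delta .$$

*Proof.* We show by induction that
$$E_t(S)\le E_t(O)+\delta\qquad\text{for all }t\ge0.\tag{3}$$
Initially $E_t(\emptyset)\le nL$. Suppose that (3) holds and a step turns $(S,\delta)$ into $(S',\delta')$. Fix $t\ge0$.

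If every cell has $G_t(c\mid S)<\delta/(k+1)$, then (2) gives
$$E_t(S')\le E_t(S)\le E_t(O)+\frac{k\delta}{k+1}=E_t(O)+\delta' .$$

Otherwise the step selects a pair $(t^*,c^*)$ with $t^*\ge t$. Then $G_t(c^*\mid S)\ge G_{t^*}(c^*\mid S)\ge\delta/(k+1)$, and so
$$E_t(S')\le E_t(O)+\delta-\frac{\delta}{k+1}=E_t(O)+\delta'.$$

This proves (3). Add $\ell t$ to both sides and minimize over $t$. By (1),
$$T_\ell(v_L(S))\le T_\ell(v_L(O))+\delta\le T_\ell(v(O))+\delta.\qquad\square$$

### A thresholding algorithm with two phases

Let $u(S)$ be the number of *uncovered* cells, those with $d(x,S)>L$. Put $\gamma=\varepsilon/(1+\varepsilon)$, so that $\varepsilon/2\le\gamma\le1/2$. Algorithm 1 handles one guess of the radius. Its second phase is the greedy set cover procedure on which the method of Do et al. (2020) is based.

> **Algorithm 1: Sketch$(L)$**
>
> 1. Set $S\leftarrow\emptyset$ and $\delta\leftarrow nL$.
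> 2. *Phase 1.* While $\delta>\gamma L\max\{u(S),k\}$, perform Step$(S,\delta)$.
> 3. *Phase 2.* While $u(S)>0$, add a cell $c$ that minimizes $u(S\cup\{c\})$.
> 4. Return $S$.

Phase 1 terminates because $\delta$ decreases geometrically. Phase 2 terminates because an uncovered cell can cover itself. Let $S_1$ be the sketch at the end of Phase 1, and let $w=\max\{u(S_1),k\}$.

We first show that every sufficiently large guess produces a small sketch.

**Lemma 2.** *If $L\ge L_k$, then Sketch$(L)$ has at most $s(k,\varepsilon)$ cells.*

*Proof.* Suppose that Phase 1 performs $i$ steps. We have $i\ge1$, since $\gamma<1$. The loop condition held before the last step, and $u(S)$ never increases. Therefore $nL(1+1/k)^{-(i-1)}>\gamma Lw$, which gives
$$|S_1|\le i\le1+\kappa\ln\frac{n}{\gamma w}.$$

Since $L\ge L_k$, some $k$ cells leave at most $k-1$ cells uncovered. At any point of Phase 2, one of these $k$ cells covers at least $(u(S)-k+1)/k$ cells not yet covered by $S$. Each iteration thus multiplies $(u(S)-k+1)_+$ by at most $1-1/k$. This quantity is initially at most $w$, so it is at most $k$ after $\lceil k\ln(w/k)\rceil$ iterations. At most $2k-1$ uncovered cells then remain, and each further iteration covers at least one. Phase 2 therefore adds at most $k\ln(w/k)+2k$ cells.

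Using $k\le\kappa$ and $w\ge k$, the total is at most
$$\kappa\ln\frac{n}{\gamma w}+\kappa\ln\frac wk+2k+1=\kappa\ln\frac n{\gamma k}+2k+1\le s(k,\varepsilon).\qquad\square$$

Next we show that every sufficiently small guess produces an accurate sketch.

**Lemma 3.** *If $L\le L_k$, then the output $S$ of Sketch$(L)$ satisfies $T_\ell(v(S))\le(1+\varepsilon)T_\ell(v(O))$ for every set $O$ of $k$ cells and every $1\le\ell\le n$.*

*Proof.* Let $\delta\le\gamma wL$ be the value at the end of Phase 1. We claim that
$$T_w(v(O))\ge(1-\gamma)wL=\frac{wL}{1+\varepsilon}.\tag{4}$$
If $w=k$, then each of the $k$ largest entries of $v(O)$ is at least $L_k\ge L$, and (4) follows. Otherwise $w=u(S_1)$, so at least $w$ entries of $v_L(S_1)$ equal $L$. Lemma 1 then gives $wL\le T_w(v(O))+\gamma wL$, which is (4).

The final sketch contains $S_1$ and covers all cells, so $v(S)\le v_L(S_1)$ in every coordinate.

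Let $\ell\ge w$. By (4), $\delta\le\gamma wL\le\varepsilon T_w(v(O))\le\varepsilon T_\ell(v(O))$. Lemma 1 yields
$$T_\ell(v(S))\le T_\ell(v(O))+\delta\le(1+\varepsilon)T_\ell(v(O)).$$

Now let $\ell<w$. The mean of the $\ell$ largest entries of a vector is at least the mean of its $w$ largest entries. By (4),
$$T_\ell(v(S))\le\ell L\le(1+\varepsilon)\frac\ell w\,T_w(v(O))\le(1+\varepsilon)T_\ell(v(O)).\qquad\square$$

A binary search finds a guess for which both conclusions hold.

**Theorem 1.** *For every $1\le k\le n$ and $0<\varepsilon\le1$, a deterministic polynomial-time algorithm computes a sketch $S\subseteq X$ such that*

1. *$|S|\le s(k,\varepsilon)\le(k+\frac12)\ln\frac{2n}{\varepsilon k}+2k+1$;*
2. *$d_H(S,X)\le L_k\le L^*$;*
3. *$\|v(S)\|\le(1+\varepsilon)\min_{|O|=k}\|v(O)\|$ for every symmetric norm.*

*If $k\ge\max\{\ln n,41/\varepsilon\}$, then $|S|\le k\ln n$.*

*Proof.* If $n\le s(k,\varepsilon)$, return $X$. Otherwise $n>2k$, so $L_k$ is one of the positive values of $d$.

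Call such a value $L$ *successful* if Sketch$(L)$ has at most $s(k,\varepsilon)$ cells. By Lemma 2, all values $L\ge L_k$ are successful, including the largest. Sort the distinct positive values and prepend $0$, which we declare unsuccessful. Run a binary search that maintains an unsuccessful lower end and a successful upper end. It finds consecutive values $L^-<L$ such that $L^-$ is unsuccessful and $L$ is successful. Then $L^-<L_k$, and hence $L\le L_k$. This argument does not need success to be monotone in $L$.

Return Sketch$(L)$. Statement 1 holds because $L$ is successful, and statement 2 because Phase 2 covers every cell at radius $L$. Statement 3 follows from Lemma 3 and Fan's theorem.

There are $O(\log n)$ guesses. In each, Phase 1 performs at most $s(k,\varepsilon)$ steps, and Phase 2 can be stopped once the sketch is too large. The total is $O(s(k,\varepsilon)\,n^2\log^2n)$ arithmetic operations, where $s(k,\varepsilon)<n$.

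Finally, if $\varepsilon k\ge41$, then $\ln(\varepsilon k/2)\ge3$, so
$$s(k,\varepsilon)\le(k+\tfrac12)(\ln n-3)+2k+1\le k\ln n-k+\tfrac12\ln n .$$
This is at most $k\ln n$ when $k\ge\ln n$. □

### Integer distances and nested sketches

For integer distances the additive error of Lemma 1 can be removed altogether.

**Corollary 1.** *If all distances are integers at most $U$, where $U\ge1$, then one can compute in polynomial time a sketch $S$ of at most $\kappa\ln(nU)+1$ cells with $\|v(S)\|\le\min_{|O|=k}\|v(O)\|$ for every symmetric norm.*

*Proof.* Set $L=U$ and perform steps from $(\emptyset,nU)$ until $\delta<1$. This takes at most $\kappa\ln(nU)+1$ steps. If $S$ is still empty, add any cell, which cannot increase $v_L(S)$. Now $v(S)=v_L(S)$, and Lemma 1 gives $T_\ell(v(S))<T_\ell(v(O))+1$ for all $\ell$ and $O$. Both sums are integers, so $T_\ell(v(S))\le T_\ell(v(O))$. Fan's theorem completes the proof. □

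The standard doubling technique removes the need to know $k$.

**Corollary 2.** *For every $0<\varepsilon\le1$, one can compute in polynomial time an ordering of $X$ such that, for every $k$, a prefix of length $O(k\ln\frac{2n}{\varepsilon k})$ has Hausdorff distance at most $L^*$ and satisfies statement 3 of Theorem 1.*

*Proof.* List the sketches of Theorem 1 for the parameters $1,2,4,\dots$ not exceeding $n$, followed by the remaining cells, and omit repetitions. Given $k$, let $q$ be the power of two with $k\le q<2k$. If $q>n$, take all $n<2k$ cells. Otherwise take the prefix that ends with the sketch for $q$. It has the required accuracy, because optimal values do not increase with the number of cells. Its length is at most
$$\sum_{i=0}^{\log_2q}s(q2^{-i},\varepsilon)\le\sum_{i\ge0}q2^{-i}\Big(\tfrac32\ln\frac{2n}{\varepsilon q}+\tfrac32\,i\ln2+3\Big)=O\Big(k\ln\frac{2n}{\varepsilon k}\Big).\qquad\square$$

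### A matching lower bound

We construct a dataset in layers. Each layer has $k$ useful centers, whose benefit grows slowly from one layer to the next. A separate norm for each layer forces the sketch to keep pace with this growth. As a result, one more center can raise the accumulated benefit by a factor of only about $1+1/k$.

**Theorem 2.** *There is an absolute constant $\Lambda_0$ with the following property. Let $\Lambda=\ln(n/(\varepsilon k))\ge\Lambda_0$, and suppose that $n/k\ge\Lambda^8$ and $0<\varepsilon\le\Lambda^{-8}$. Then there is a set $X$ of $n$ points in Euclidean space $\mathbb R^n$ such that every $S\subseteq X$ with*
$$T_\ell(v(S))\le(1+\varepsilon)\min_{|O|=k}T_\ell(v(O))\qquad\text{for all }\ell\tag{5}$$
*has at least $\kappa(\Lambda-16\ln\Lambda)$ points.*

For comparison, $s(k,\varepsilon)\le\kappa(\Lambda+4)$.

*Proof.* We take $\Lambda$ sufficiently large throughout.

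*Parameters.* Let $J=\lceil\Lambda^2\rceil+1\le2\Lambda^2$. Let $\nu_1,\dots,\nu_J$ and $\eta_1,\dots,\eta_J$ be the geometric progressions with
$$\nu_1=\Lambda^5,\qquad\nu_J=\frac n{k\Lambda^3},\qquad\eta_1=\varepsilon\Lambda^4,\qquad\eta_J=\Lambda^{-3}.$$
By the hypotheses, both are nondecreasing. Since $\nu_J\eta_J/(\nu_1\eta_1)=e^\Lambda\Lambda^{-15}$, the product of their common ratios is at most $e^{1/\Lambda}$. Put $N_i=\lceil\nu_i\rceil$ and $g_i=N_i\eta_i$. Then
$$\eta_{i+1}\le2\eta_i,\qquad g_{i+1}\le(1+\Lambda^{-5})e^{1/\Lambda}g_i,\qquad\frac{g_J}{g_1}\ge\frac{e^\Lambda}{2\Lambda^{15}}.\tag{6}$$
Define radii by $r_J=2$ and $r_{i-1}=r_i+\eta_i$. They satisfy $r_0\le2+J\Lambda^{-3}\le2.2$.

*The dataset.* Layer $i\in\{1,\dots,J\}$ has $k$ *anchors*, each with $N_i$ *satellites*. This uses at most $kJ(\nu_J+2)\le4n/\Lambda\le n$ points. Add anchors that belong to no layer and have no satellites until there are exactly $n$ points.

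Give each point $p$ its own vector $e_p$ of an orthonormal basis of $\mathbb R^n$. Place an anchor $c$ at $e_c$. Place a satellite $x$ of an anchor $c$ in layer $i$ at $a_ie_c+b_ie_x$, where
$$a_i=\tfrac12(r_{i-1}^2-r_i^2)\in(0,\tfrac12),\qquad b_i^2=r_{i-1}^2-1-a_i^2\ge2.75 .$$
The distances are then as follows.

- A satellite in layer $i$ is at distance $r_i$ from its own anchor and $r_{i-1}$ from every other anchor.
- Two satellites are at distance at least $\sqrt{5.5}>r_0$.
- Two anchors are at distance $\sqrt2$.

*One constraint for each layer.* Let $S$ satisfy (5). We may assume $|S|\le2k\Lambda$, since $\kappa\le2k$. Let $m_j$ be the number of anchors of layer $j$ in $S$. For $1\le i<J$, put
$$\ell_i=k\sum_{j\le i}N_j,\qquad B_i=k\sum_{j\le i}N_jr_{j-1},\qquad\Gamma_i=\sum_{j\le i}m_jg_j .$$

Let $O_i$ consist of the $k$ anchors of layer $i$. The $\ell_i$ satellites in layers $1,\dots,i$ are at distance at least $r_i$ from $O_i$, and all other points are at distance at most $r_i$. Hence
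$$T_{\ell_i}(v(O_i))=B_i-kg_i .$$

Now consider $S$. A satellite in layer $j$ that is not in $S$ is at distance at least $r_{j-1}$ from $S$, unless its own anchor is in $S$. In that case the distance is $r_{j-1}-\eta_j$. Suppose that $S$ contains $h$ satellites from layers $1,\dots,i$. The other $\ell_i-h$ satellites of these layers have total distance at least $B_i-\Gamma_i-hr_0$. Since $kN_{i+1}\ge|S|$, layer $i+1$ has at least $h$ satellites outside $S$, each at distance at least $r_{i+1}$. Therefore
$$T_{\ell_i}(v(S))\ge B_i-\Gamma_i-h(r_0-r_{i+1})\ge B_i-\Gamma_i-2J|S|\eta_i .$$

Comparing $S$ with $O_i$ in (5) gives
$$\Gamma_i\ge kg_i-2J|S|\eta_i-\varepsilon B_i .$$
Because $N_i\ge\Lambda^5$, we have $2J|S|\eta_i\le8kg_i/\Lambda^2$. Because $\eta_i\ge\varepsilon\Lambda^4$, we have $\varepsilon B_i\le3\varepsilon kJN_i\le6kg_i/\Lambda^2$. Thus $\Gamma_i\ge(1-14/\Lambda^2)kg_i$, and by (6),
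$$g_{i+1}\le\Big(1+\frac2\Lambda\Big)\frac{\Gamma_i}k\qquad(1\le i<J).\tag{7}$$

*Counting anchors.* Start from $\Gamma_1$, which satisfies $0<\Gamma_1\le kg_1$. Add the contributions of the anchors of $S$ in layers $2,\dots,J-1$ one at a time, in order of layer. Just before an anchor of layer $i+1$ is added, the running total is at least $\Gamma_i$. By (7) and Bernoulli's inequality, each addition multiplies the total by at most
$$1+\frac{1+2/\Lambda}k\le\Big(1+\frac1k\Big)^{1+2/\Lambda}.$$
The final total is $\Gamma_{J-1}\ge kg_J/2$, again by (7). With (6), we conclude that
$$|S|\ge\frac{\kappa}{1+2/\Lambda}\ln\frac{g_J}{2g_1}\ge\frac{\kappa\,(\Lambda-15\ln\Lambda-\ln4)}{1+2/\Lambda}\ge\kappa(\Lambda-16\ln\Lambda).\qquad\square$$

For large $n/k$, the choice $\Lambda=(n/k)^{1/8}$ and $\varepsilon=\Lambda^8e^{-\Lambda}$ satisfies the hypotheses of Theorem 2. A sketch with factor $1$ in all symmetric norms can therefore require $\Omega(k\,(n/k)^{1/8})$ cells. So the error $\varepsilon$ in statement 3 of Theorem 1 cannot be removed for real distances with logarithmic overhead.
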